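# The Minimal State Dimension of a Diffusion Equation Population Model for a Transdermal Alcohol Biosensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many state variables are needed to reproduce the mean output of a diffusion equation whose diffusivity and input gain are bounded random variables. This system is used as a population model for a transdermal alcohol biosensor. Accuracy $\varepsilon$ is required at all times and for all inputs with values in $[0,1]$, and we set $L=\log(1/\varepsilon)$. For every truncated bivariate normal law, the least dimension on a finite time interval is asymptotic to $\pi^{-2}L\log L$. On the half line it is asymptotic to $2\pi^{-2}L\log L$, provided the diffusivity is bounded away from zero. The lower bounds allow nonlinear, time-varying models whose state depends continuously on the input, and they are attained by linear time-invariant models. If one state equation must serve all laws on a given rectangle, both constants double. In particular, no finite dimensional scheme converges geometrically in the state dimension for a truncated normal population, although such a scheme exists for each of its members.

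## 1. Introduction

A transdermal biosensor records the alcohol that reaches the surface of the skin, while the quantity of clinical interest is the concentration in the blood or breath. The two are related by a diffusion process whose parameters vary with the subject, the device and the environment. Sirlanci et al. [17] take these parameters to be random and fit the mean output to pooled data. They treat the random parameters as additional space variables and discretize the resulting *population model* by a Galerkin method. Their main approximation result gives subsequential convergence of the estimates as the dimension grows, without a rate. The same model underlies the work on deconvolution and nonparametric estimation in [1,18,19].

We ask how far this approximation can be improved. That is, we look for the smallest state dimension with which any scheme can reproduce the population model to accuracy $\varepsilon=e^{-L}$. We require this accuracy uniformly in the sampling time, which tends to zero in the consistency theorem of [17]. The leading terms are as follows.

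| What is to be reproduced | Finite horizon | Infinite horizon, diffusivity bounded away from 0 |
|---|---|---|
| One individual (upper bound only) | $O(L)$ | $O(L)$ |
| One truncated normal population | $\pi^{-2}L\log L$ | $2\pi^{-2}L\log L$ |
| All laws on a rectangle, with one state equation | $2\pi^{-2}L\log L$ | $4\pi^{-2}L\log L$ |

The constants do not depend on the mean, covariance or support of the law, or on the length of the finite horizon. The second row also holds for a class of smooth densities, and for almost every mixture of an arbitrary law with one of these.

Model reduction for stochastic Galerkin systems is studied in [16]. For general classes of parabolic systems, superpolynomial and root-exponential upper bounds on Hankel singular values and Gramian eigenvalues are given in [14] and [10]. Root-exponential decay corresponds to $O(L^2)$ states. Contour quadrature gives exponential sums for the heat kernel on $[\delta,T]$ with about $L\log(T/\delta)$ terms [12]. With $\delta$ of order $1/L$, this anticipates the order of our upper bounds. What is new here is the lower bounds, and the constants in both directions. We know of no earlier lower bound on the state dimension for this model.

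Sharp rates are classical for Hankel matrices and rational approximants generated by a *positive* measure on a fixed interval [9,22]. Those results do not apply here. The input and output lie on opposite boundaries, so the spectral measure is signed, and it is a sum of overlapping bands that nearly cancel. Moreover, the part of the spectrum that matters grows with $L$.

We borrow several ideas. The use of Borsuk's theorem for nonlinear lower bounds is from [5], and the Mellin diagonalization of the Laplace transform is as in [13]. The averaging argument for mixtures is Wegner's [21]. Factoring a Hankel operator through an embedding and estimating products of singular values is Parfenov's method [15].

The paper is organized as follows. Section 2 gives the spectral representation of the population model. Section 3 formulates the approximation problem and states the results. The lower bounds are proved in Section 4 and the matching models are constructed in Section 5. Section 6 has some concluding remarks.

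Throughout, $\|\cdot\|$ is the $L_2$ norm or the induced operator norm, and $s_1\ge s_2\ge\cdots$ denote singular values. The letters $M$ and $c$ denote positive constants independent of $L$, and $L$ is always assumed large. A quantity is *negligible* if it is $O(L^{-N})$ for every $N$.

## 2. The Population Model and its Spectral Representation

The model of [17] is

$$\varphi_t=q_1\varphi_{\eta\eta},\quad 0<\eta<1,\qquad \varphi(0,\cdot)=0,\tag{2.1}$$

$$q_1\varphi_\eta(t,0)=\varphi(t,0),\qquad q_1\varphi_\eta(t,1)=q_2u(t),\qquad y(t)=\varphi(t,0),\tag{2.2}$$

where $u$ is the blood or breath alcohol concentration and $y$ is the sensor reading. Fix $0\le a<b$ and $\bar q>0$. The vector $(q_1,q_2)$ has a law $P$ on

$$Q=([a,b]\setminus\{0\})\times[0,\bar q].$$

Put $p=q_1^{-1/2}$, $p_-=b^{-1/2}$ and $p_+=a^{-1/2}\in(p_-,\infty]$.

Taking Laplace transforms shows that the transfer function is $q_2/D(s;p)$, where

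$$D(s;p)=\cosh(p\sqrt s)+p^{-1}\sqrt s\,\sinh(p\sqrt s).$$

The zeros of $D$ are the eigenvalues of the negative self-adjoint operator in (2.1)–(2.2). For $\omega>0$,

$$D(-\omega^2;p)=\sqrt{1+\omega^2/p^2}\,\cos\Phi,\qquad \Phi(\omega,p)=p\omega+\arctan(\omega/p).\tag{2.3}$$

The zeros are therefore simple and equal to $-\lambda_k=-\omega_k^2$, $k=0,1,\dots$, where

$$\Phi(\omega_k,p)=(k+\tfrac12)\pi,\qquad k\pi<p\omega_k<(k+\tfrac12)\pi.\tag{2.4}$$

Since $D$ is entire of order $1/2$ and $D(0;p)=1$, we have $D=\prod_k(1+s/\lambda_k)$. Thus $1/D$ is the Laplace transform of a probability density $g_p$. Computing residues from (2.3) gives, for $t>0$,

$$g_p(t)=\int e^{-\lambda t}\sigma_p(d\lambda),\qquad \sigma_p=\sum_k r_k\delta_{\lambda_k},\qquad r_k=(-1)^k\frac{2\omega_k\sqrt{p^2+\omega_k^2}}{p^2+\omega_k^2+1}.\tag{2.5}$$

The output of the population model is

$$y_P(t;u)=\int_0^t g_P(t-s)u(s)\,ds,\qquad g_P=E_P[q_2g_p].$$

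Its spectral measure is $\sigma_P=E_P[q_2\sigma_p]$.

**Lemma 2.1** For every $p>0$ the following hold.

(a) $|\sigma_p|([0,\lambda])\le 2+\lambda$.

(b) $|D(s;p)|\ge\sinh(p\operatorname{Re}\sqrt s)$ for $s\notin(-\infty,0]$.

(c) If $\Phi(\sqrt R,p)\in\pi\mathbb Z$, then $|D(s;p)|\ge1$ for $|s|=R$.

**Proof** By (2.4), at most $1+p\omega/\pi$ of the $\omega_k$ lie in $[0,\omega]$. For these, $|r_k|\le\min(2,2\omega/p)$, which gives (a). For (b), put $z=\sqrt s$ and write $2D=(1+z/p)e^{pz}+(1-z/p)e^{-pz}$. Then use $|1+z/p|\ge\max(1,|1-z/p|)$. For (c), the product formula gives $|D(s;p)|\ge|D(-R;p)|$, which is at least $1$ by (2.3). ∎

## 3. Finite Dimensional Approximation and the Main Results

Fix a horizon $T\in(0,\infty]$. **If $T=\infty$, we assume that $a>0$.** Set

$$\kappa=1\ \text{ if } T<\infty,\qquad \kappa=2\ \text{ if } T=\infty.$$

Inputs are measurable functions $u:(0,T)\to[0,1]$. A *$K$-state model* is a map $u\mapsto y(\cdot;u)$ with the following property. For each $t_*\in(0,T)$ there is a state $X(u|_{(0,t_*)})\in\mathbb R^K$, depending continuously on $u|_{(0,t_*)}$ in the $L_\infty$ norm, which together with $u|_{(t_*,T)}$ determines $y$ on $(t_*,T)$. Well-posed nonlinear and time-varying differential equations in $\mathbb R^K$ are examples.

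The model is *linear* if it has the form

$$\dot x=Ax+Bu,\qquad x(0)=0,\qquad y=Cx\tag{3.1}$$

with constant real matrices. The Galerkin systems of [17] are linear models, with $K$ the dimension of the approximating subspace.

A model is *$\varepsilon$-accurate for $P$* if $|y(t;u)-y_P(t;u)|\le\varepsilon$ for all inputs $u$ and all $t\in(0,T)$. For (3.1) it suffices that

$$\|g_P-Ce^{At}B\|_{L_1(0,T)}\le\varepsilon.$$

Step functions are dense and the outputs are continuous. Hence a linear model is $\varepsilon$-accurate exactly when its zero order hold discretizations are $\varepsilon$-accurate at the sampling instants, for every sampling time.

Let $K(\varepsilon;P)$ be the least dimension of an $\varepsilon$-accurate model for $P$. Let $K^*(\varepsilon)$ be the least $K$ such that every law on $Q$ has an $\varepsilon$-accurate $K$-state model, with the maps $X$ the same for all laws. The corresponding quantities for linear models are $K_{\rm lin}(\varepsilon;P)$ and $K^*_{\rm lin}(\varepsilon)$. In the latter, $A$ and $B$ are fixed and only $C$ depends on $P$.

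We use the following condition on a law.

**(R)** The measure $E_P[q_2;\,q_1\in\cdot\,]$ is carried by an interval $[a_1,b_1]\subseteq[a,b]$ with $a_1<b_1$. It has a density $m\in C^\infty[a_1,b_1]$ with $m(b_1)>0$. For some $j\ge0$, the function $m_j(q)=(q\,d/dq)^j(q\,m(q))$ satisfies $m_j(a_1)\ne m_j(b_1)$.

Every nondegenerate bivariate normal law truncated to a rectangle in $Q$ satisfies (R). Indeed, $m$ is then the restriction of an entire function that is positive on $\mathbb R$. If $a_1=0$, take $j=0$. If $a_1>0$ and the last condition failed for all $j$, we would have $m_0(a_1e^x)=m_0(b_1e^x)$ for all $x$. This gives

$$m_0(b_1)=m_0(b_1(a_1/b_1)^n)\to m_0(0)=0,$$

which is false. When $T<\infty$, this covers the law fitted in [17], for which the reported $a_1$ is $0$.

**Theorem 3.1** If $P$ satisfies (R), then as $\varepsilon=e^{-L}\to0$,

$$K(\varepsilon;P)\sim K_{\rm lin}(\varepsilon;P)\sim\frac{\kappa}{\pi^2}L\log L.\tag{3.2}$$

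If $P_0$ satisfies (R) and $P_1$ is any law on $Q$, then (3.2) also holds for $P=(1-\gamma)P_1+\gamma P_0$, for Lebesgue almost every $\gamma\in(0,1)$.

Equivalently, the best error with $K$ states is $\exp\{-(\pi^2/\kappa+o(1))K/\log K\}$.

**Theorem 3.2** As $\varepsilon=e^{-L}\to0$,

$$K^*(\varepsilon)\sim K^*_{\rm lin}(\varepsilon)\sim\frac{2\kappa}{\pi^2}L\log L.$$

The upper bound is attained with $C$ depending linearly on $P$.

**Proposition 3.3** If $q_1$ takes finitely many values, then $K_{\rm lin}(\varepsilon;P)=O(L)$. For every law on $Q$,

$$\liminf_{\varepsilon\to0}\frac{K_{\rm lin}(\varepsilon;P)}{L\log L}\le\frac{\kappa}{\pi^2}.$$

The proofs use the following cutoffs.

- If $T<\infty$, let $t_*=T/2$, $\lambda_-=10L/t_*$ and $n_0=\lceil150L\rceil$.
- If $T=\infty$, let $t_*=L^2$, $\lambda_-=\min_{p_-\le p\le p_+}\lambda_0(p)>0$ and $n_0=0$.

In both cases let $\lambda_+=(40L/p_-)^2$. Then

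$$\lambda_-t_*\ge10L,\qquad W:=\log(4\lambda_+/\lambda_-)=\kappa\log L+O(1).\tag{3.3}$$

The part of the spectrum below $\lambda_-$ is empty when $T=\infty$. When $T<\infty$, we have $\lambda t\le20L$ on this part, and $(20L)^{n_0}/n_0!\le e^{-150L}$. By Taylor's formula and Lemma 2.1(a), there is a polynomial $f$ of degree less than $n_0$ such that

$$\Big|\int_{[0,\lambda_-)}e^{-\lambda t}\sigma_P(d\lambda)-f(t)\Big|\le e^{-10L},\qquad 0\le t\le T.\tag{3.4}$$

The same holds with $\sigma_p$ in place of $\sigma_P$.

## 4. Lower Bounds on the State Dimension

For $\Omega\ge1$, let $\mathcal S_\Omega$ be the space of real functions $\phi\in L_2(\mathbb R)$ of the form

$$\phi(x)=\int_{-\Omega}^{\Omega}\hat\phi(\xi)e^{-i\xi x}d\xi,$$

and put $E_\Omega=\sqrt\Omega\,e^{\pi\Omega/2}$. Define

$$\mathcal B_P(\phi,\psi)=\int_{[\lambda_-,\infty)}\phi(\log\lambda)\,\psi(\log\lambda)\,\lambda^{-2}\sigma_P(d\lambda).$$

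By Lemma 2.1(a),

$$\int_{[\lambda_-,\infty)}\lambda^{-2}\,|\sigma_P|(d\lambda)\le M.\tag{4.1}$$

Our first lemma says that a small accurate model forces this form to be nearly degenerate.

**Lemma 4.1** Suppose that a $K$-state model is $e^{-L}$-accurate for $P$. Let $U\subset\mathcal S_\Omega$ be a subspace with $K+n_0<\dim U<\infty$. Then there is $\phi\in U$ with $\|\phi\|=1$ such that

$$|\mathcal B_P(\phi,\psi)|\le ML^2E_\Omega E_{\Omega'}e^{-L}\|\psi\|\qquad\text{for all }\Omega'\ge1,\ \psi\in\mathcal S_{\Omega'}.$$

The function $\phi$ depends on the model and on $P$ only through the state map $X$ at time $t_*$.

**Proof** For $\phi\in\mathcal S_\Omega$ define the real function

$$u_\phi(t)=\int_{-\Omega}^{\Omega}\frac{\hat\phi(\xi)\,t^{i\xi}}{\Gamma(1+i\xi)}\,d\xi,\qquad t>0.$$

We have $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi\ge e^{-\pi|\xi|}$ and $\|\hat\phi\|_{L_1}\le\sqrt\Omega\|\phi\|$. Consequently

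$$|u_\phi|\le E_\Omega\|\phi\|,\qquad\int_0^\infty e^{-\lambda t}u_\phi(t)\,dt=\lambda^{-1}\phi(\log\lambda).\tag{4.2}$$

The conditions $\int_0^{t_*}s^ku_\phi(s)\,ds=0$, $0\le k<n_0$, define a subspace of $U$ of dimension greater than $K$. To each $\phi$ in its unit sphere assign the input that equals

$$\tfrac12+\frac{u_\phi(t_*-t)}{2E_\Omega}$$

for $t<t_*$ and vanishes afterwards. By the Borsuk–Ulam theorem, the inputs assigned to some pair $\phi,-\phi$ produce the same state at time $t_*$. The two model outputs then agree after $t_*$, so the true outputs differ there by at most $2e^{-L}$. That is,

$$\Big|\int_0^{t_*}g_P(t+s)u_\phi(s)\,ds\Big|\le2E_\Omega e^{-L},\qquad0<t<t_*.\tag{4.3}$$

By (3.4) and the moment conditions, we may replace $g_P(t)$ here by $\int_{[\lambda_-,\infty)}e^{-\lambda t}\sigma_P(d\lambda)$, if we also replace $2$ by $3$. Multiply by $u_\psi(t)$ and integrate over $(0,t_*)$. Fubini's theorem applies by (4.1), and gives

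$$\Big|\int_{[\lambda_-,\infty)}\Big(\int_0^{t_*}e^{-\lambda s}u_\phi\,ds\Big)\Big(\int_0^{t_*}e^{-\lambda t}u_\psi\,dt\Big)\sigma_P(d\lambda)\Big|\le3t_*E_\Omega E_{\Omega'}e^{-L}\|\psi\|.$$

By (3.3), (4.1) and (4.2), extending the two inner integrals to $(0,\infty)$ changes the left side by at most $ME_\Omega E_{\Omega'}e^{-10L}\|\psi\|$. The extended integral is $\mathcal B_P(\phi,\psi)$. ∎

Fix $\eta\in(0,1/4)$, on which constants may now depend, and put

$$I=[(2-\kappa+\eta)\log L,\ (2-\eta)\log L].$$

The next lemma controls the cancellation between the spectral bands.

**Lemma 4.2** Suppose that $P$ satisfies (R). Then the image of $\sigma_P$ under $x=\log\lambda$ has a density $w$ on $x>\log4$. There is a constant $N_0$ such that $I$ contains $O(L^{1-\eta/2})$ disjoint intervals $I_i$, of total length $|I|-o(1)$, on each of which $w$ has a constant sign $\epsilon_i$ and $|w|\ge L^{-N_0}$.

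**Proof** Put $p_1=b_1^{-1/2}$, $p_2=a_1^{-1/2}$ and $F(p)=2m_0(p^{-2})$. The $q_2$-weighted law of $p$ has density $F(p)/p$ on $[p_1,p_2]$.

Let $h=1/\omega=e^{-x/2}<1/2$. The equation $\omega_k(p)=\omega$ reads

$$p-h\arctan(ph)=k\pi h.$$

Its solution is $p=\rho(k\pi h,h)$, where $\rho$ is smooth, $0\le\rho(v,h)-v\le\pi h/2$ and $1\le\rho_v\le4/3$. Using $|d\omega_k/dp|=\Phi_p/\Phi_\omega$ and (2.5), a change of variables from $p$ to $\log\lambda_k(p)$ gives

$$w(x)=\sum_{k=k_1}^{k_2}(-1)^k\Psi(k\pi h,h),\qquad\Psi(v,h)=F(\rho)\,\frac{\sqrt{1+\rho^2h^2}}{1+\rho^2h^2-h^2}.\tag{4.4}$$

The sum is over those $k$ with $p_1\le\rho(k\pi h,h)\le p_2$. Thus $k_1\pi h=p_1+O(h)$ and, if $a_1>0$, $k_2\pi h=p_2+O(h)$. These indices change only when $e^x$ crosses some $\lambda_k(p_1)$ or $\lambda_k(p_2)$. By (2.4), the crossings divide $I$ into $O(L^{1-\eta/2})$ pieces.

For any numbers $f_k$,

$$\sum_{k_1}^{k_2}(-1)^kf_k=\tfrac12\big[(-1)^{k_1}f_{k_1}+(-1)^{k_2}f_{k_2}\big]+\tfrac12\sum_{k_1}^{k_2-1}(-1)^k(f_k-f_{k+1}).$$

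Suppose $f_k=f(k\pi h)$ with $f\in C^2$. Applying the same identity to the last sum bounds that sum by $\pi h(\sup|f'|+\int|f''|)$.

Assume first that $a_1>0$. On each piece, $d/dx$ acts on the terms of (4.4) as $-\frac12(v\partial_v+h\partial_h)$. Also $\Psi(v,0)=F(v)$, and $-\frac12v\partial_v=q\partial_q$ when $q=v^{-2}$. Hence, for each fixed $i\ge0$,

$$w^{(i)}(x)=(-1)^{k_1}m_i(b_1)+(-1)^{k_2}m_i(a_1)+O(h).\tag{4.5}$$

If $k_1$ and $k_2$ have the same parity, then (4.5) with $i=0$ gives $|w|\ge c$ on the piece. If they have opposite parity, it gives $|w^{(j)}|\ge c$, with $j$ as in (R).

Only the last case with $j\ge1$ needs further argument. The standard sublevel set estimate [3] states that $|w^{(j)}|\ge c$ on an interval implies $|\{|w|<\delta\}|\le M\delta^{1/j}$. By Rolle's theorem, the equations $w=\pm\delta$ have at most $2j$ solutions on the piece. Take $\delta=L^{-2j-1}$. Each piece then loses length $O(L^{-2})$ and leaves at most $2j+1$ intervals. This proves the lemma when $a_1>0$.

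If $a_1=0$, then $k_2=\infty$ and $F,F',F''=O(p^{-2})$. It follows that $\Psi,\Psi_v,\Psi_{vv}=O(v^{-2})$, uniformly in $h$. The summation identity now gives $w=(-1)^{k_1}m_0(b_1)+O(h)$, so $|w|\ge c$ on every piece. ∎

Let $\theta$ be a real Schwartz function in $\mathcal S_{(1+\eta)\pi}$ whose integer translates are orthonormal, that is, a Meyer scaling function [4]. For $\Omega$ of order $L$, put $\Delta=(1+\eta)\pi/\Omega$ and

$$\phi_n(x)=\Delta^{-1/2}\theta(x/\Delta-n).$$

These functions are orthonormal and belong to $\mathcal S_\Omega$. For every $N$ they satisfy

$$|\phi_n(x)|\le M_N\sqrt L\,(1+|x/\Delta-n|)^{-N}.\tag{4.6}$$

**Proof of the lower bound in Theorem 3.1** By monotonicity in $\varepsilon$, we may take $L$ to be an integer. Let $P_0$ satisfy (R), and apply Lemma 4.2 to it. Choose $\pi\Omega=(1-\eta)L$.

Let $\mathcal J_i$ consist of those $n$ for which $n\Delta$ lies in $I_i$ at distance at least $\Delta L^{\eta/4}$ from its endpoints. Put $\mathcal J=\bigcup_i\mathcal J_i$ and $U=\operatorname{span}\{\phi_n:n\in\mathcal J\}$. The margins exclude $O(L^{1-\eta/4})$ indices, so

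$$\dim U=(1+o(1))\frac{(1-\eta)(\kappa-2\eta)}{(1+\eta)\pi^2}\,L\log L.\tag{4.7}$$

For any law $P$, let $G_P=(\mathcal B_P(\phi_n,\phi_{n'}))_{n,n'\in\mathcal J}$. Let $Y_P$ be the symmetric block diagonal matrix whose $i$th block is $\epsilon_i$ times the $\mathcal J_i\times\mathcal J_i$ block of $G_P$. By (4.1) and (4.6), the entries of $G_P$ outside these blocks are uniformly negligible. The singular values of $G_P$ and $Y_P$ therefore differ by a negligible amount.

Let $\phi$ be a unit vector in $\operatorname{span}\{\phi_n:n\in\mathcal J_i\}$. Outside $I_i$, both its supremum and its $L_2$ norm are negligible. On $I_i$ we have $\epsilon_iw(x)e^{-2x}\ge L^{-N_0-4}$. Hence

$$Y_{P_0}\ge L^{-N_1},\qquad N_1=N_0+5.$$

Next let $P=(1-\gamma)P_1+\gamma P_0$ and $s=\gamma/(1-\gamma)$, so that $Y_P=(1-\gamma)(Y_{P_1}+sY_{P_0})$. By the min–max principle, each ordered eigenvalue of $Y_{P_1}+sY_{P_0}$ increases with $s$ at rate at least $L^{-N_1}$. The set of $s$ for which some eigenvalue has modulus at most $L^{-N_1-4}$ therefore has measure at most $2L^{-4}\dim U\le2L^{-2}$. By the Borel–Cantelli lemma, almost every $s$ belongs to only finitely many of these sets.

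Thus, for $P=P_0$ and for almost every mixture, the least singular value of $G_P$ is at least $L^{-N_1-5}$ for all large $L$. For every unit $\phi\in U$ there is then a unit $\psi\in U$ with $|\mathcal B_P(\phi,\psi)|\ge L^{-N_1-5}$.

If $K(e^{-L};P)+n_0<\dim U$, Lemma 4.1 would give a unit $\phi$ for which all these values are at most $ML^3e^{-\eta L}$. This is a contradiction. Since $n_0=O(L)$, the lower bound follows from (4.7) on letting $\eta\to0$ along a sequence. ∎

**Proof of the lower bound in Theorem 3.2** Now choose $\pi\Omega=2(1-\eta)L$ and $U=\operatorname{span}\{\phi_n:n\Delta\in I\}$. The dimension of $U$ is asymptotically twice that in (4.7).

Suppose that $K^*(e^{-L})+n_0<\dim U$. Lemma 4.1 gives a single unit vector $\phi\in U$ that serves for all laws. By (4.6), at least half of $\int\phi^2$ comes from points within distance $1$ of $I$. One such point $x_0$ therefore has $|\phi(x_0)|\ge1/L$.

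Put $\omega=e^{x_0/2}$ and fix $p'\in(p_-,p_+)$. Since $\omega\ge cL^{\eta/2}$, we have $\Phi(\omega,p')-\Phi(\omega,p_-)\ge\pi$. Hence $\omega=\omega_k(p)$ for some $k$ and some $p\in[p_-,p']$, and $|r_k|\ge1$ by (2.5). Since also $\omega\le ML^{1-\eta/2}$, (2.4) gives

$$|\log\lambda_{k'}(p)-x_0|\ge cL^{-1+\eta/2},\qquad k'\ne k.$$

Let $P$ be the point mass at $(p^{-2},\bar q)$. Fix a Schwartz function $\theta_0\in\mathcal S_1$ with $\theta_0(0)=1$, and put

$$\Omega'=L^{1-\eta/4},\qquad \psi(x)=\theta_0(\Omega'(x-x_0)).$$

Then $\psi$ is negligible at every $\log\lambda_{k'}$ with $k'\neq k$. By (4.1), $\mathcal B_P(\phi,\psi)$ differs negligibly from $\bar q\,r_ke^{-2x_0}\phi(x_0)$, so its modulus is at least $L^{-6}$.

Lemma 4.1 bounds the same quantity by $e^{-\eta L+o(L)}$, which is a contradiction. Now let $\eta\to0$. ∎

Inequality (4.3) passes to weak limits of laws, and point masses are weak limits of truncated normal laws. The lower bound in Theorem 3.2 therefore remains valid if the state equation need only serve the truncated normal laws on rectangles in $Q$.

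## 5. Construction of Asymptotically Optimal Models

For $f\in L_1(0,\infty)$, let $H_f$ be the Hankel operator on $L_2(0,\infty)$ with kernel $f(t+s)$. Its norm is at most $\|f\|_{L_1}$. We use four known results.

i. (Zolotarev; see [2, Section 3] and [20].) For each $d\ge1$ there is a product $\chi_d(s)=\prod_{j=1}^d(s-z_j)/(s+z_j)$, with all $z_j>0$, such that $|\chi_d|\le2e^{-\pi^2d/(2W)}$ on $[\lambda_-,\lambda_+]$.

ii. ([8].) Suppose the Laplace transform $\hat f$ is stable, strictly proper and rational of degree at most $d$. Then
$$\|f\|_{L_1}\le2\sum_js_j(H_f)\le2d\sup_{\operatorname{Re}s\ge0}|\hat f(s)|.$$

iii. (Balanced truncation [6,7].) If such an $f$ is real and $s_{n+1}(H_f)\le\delta$, there is a stable real system with at most $n$ states whose transfer function is within $2d\delta$ of $\hat f$ on $\operatorname{Re}s\ge0$. By (ii), its impulse response is within $8d^2\delta$ of $f$ in $L_1$.

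iv. (Horn [11].) For compact operators, $\prod_{j\le n}s_j(J_1J_2)\le\prod_{j\le n}s_j(J_1)s_j(J_2)$.

Let $\chi$ be any product of $d$ factors $(s-z_j)/(s+z_j)$ with $z_j>0$. Let $\mathcal E(\chi)$ be the $d$-dimensional space of functions whose Laplace transforms have the form $f(s)/\prod_j(s+z_j)$, with $f$ a polynomial of degree less than $d$.

Since $\chi(\zeta)\chi(-\zeta)=1$, the function $(1-\chi(\zeta)\chi(s))/(s+\zeta)$ is the transform of an element $e_\zeta\in\mathcal E(\chi)$. Applying (ii) to the remainder $\chi(\zeta)\chi(s)/(s+\zeta)$ gives

$$\|e^{-\zeta t}-e_\zeta\|_{L_1(0,\infty)}\le\frac{2(d+1)|\chi(\zeta)|}{\operatorname{Re}\zeta},\qquad\operatorname{Re}\zeta>0.\tag{5.1}$$

Write

$$g_P^\circ(t)=\int_{[\lambda_-,\lambda_+]}e^{-\lambda t}\sigma_P(d\lambda).$$

The rest of the spectrum can be handled with $O(L)$ states.

**Lemma 5.1** There is a pair $(A_0,B_0)$ of dimension $O(L)$, independent of $P$, and a row vector $C_0(P)$, linear in $P$, such that

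$$\|g_P-g_P^\circ-C_0(P)e^{A_0t}B_0\|_{L_1(0,T)}\le e^{-8L}.$$

**Proof** Fix $p\ge p_-$ in the admissible range. As $R$ runs over $[\lambda_+,2\lambda_+]$, the phase $\Phi(\sqrt R,p)$ increases by more than $\pi$. Let $R_p$ be the least such $R$ with $\Phi(\sqrt R,p)\in\pi\mathbb Z$.

By Lemma 2.1(b), the Laplace inversion contour for $1/D$ may be moved onto the rays $\arg s=\pm3\pi/4$. Replace the part with $|s|<R_p$ by the arc $|s|=R_p$, $|\arg(-s)|\le\pi/4$. This expresses $g_p$ as $\sum_{\lambda_k<R_p}r_ke^{-\lambda_kt}$ plus integrals over the arc and over the two remaining rays.

On the rays, $\operatorname{Re}\sqrt s\ge\sqrt{|s|}/3$ and $\|e^{st}\|_{L_1(0,\infty)}=\sqrt2/|s|$. Their contribution therefore has $L_1$ norm at most

$$\frac{\sqrt2}{\pi}\int_{\lambda_+}^\infty\frac{dr}{r\sinh(p_-\sqrt r/3)}\le e^{-10L}.$$

The arc and the terms with $\lambda_+<\lambda_k<R_p$ together have the form $\int_Ze^{-\zeta t}\nu_p(d\zeta)$, where

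$$Z=\{\zeta:\lambda_+\le|\zeta|\le2\lambda_+,\ |\arg\zeta|\le\pi/4\}.$$

By Lemma 2.1(a) and (c), $|\nu_p|(Z)\le ML^2$. On $Z$,

$$\Big|\frac{\zeta-\lambda_+}{\zeta+\lambda_+}\Big|^2\le\frac{5-2\sqrt2}{5+2\sqrt2}<e^{-1}.$$

Apply (5.1) with $\chi(s)=((s-\lambda_+)/(s+\lambda_+))^{n_1}$ and $n_1=\lceil20L\rceil$, and take real parts. This approximates the integral over $Z$ to within $e^{-9L}$ by a combination of the functions $t^ke^{-\lambda_+t}$, $k<n_1$.

The terms with $\lambda_k<\lambda_-$ are approximated by a polynomial of degree less than $n_0$, by (3.4). All these approximants are outputs of one fixed pair $(A_0,B_0)$ made of two Jordan blocks. Their coefficients are bounded measurable functions of $p$. Multiplying by $q_2$ and averaging proves the lemma. ∎

For $1\le\ell\le4L$, take $d=\lceil2W\ell/\pi^2\rceil$. By (i), (5.1) and Lemma 2.1(a), there is $f_P\in\mathcal E(\chi_d)$, linear in $P$, such that

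$$\|g_P^\circ-f_P\|_{L_1(0,\infty)}\le ML^4e^{-\ell}.\tag{5.2}$$

**Proof of the upper bound in Theorem 3.2** Take $\ell=L+5\log L$ in (5.2). The space $\mathcal E(\chi_d)$ is the set of impulse responses of one fixed $d$-dimensional pair $(A,B)$. Its direct sum with the system of Lemma 5.1 gives an $e^{-L}$-accurate model for every $P$. By (3.3), the dimension is $2\kappa\pi^{-2}L\log L+O(L)$. ∎

It remains to gain a factor of two for a given law. Because $\sigma_P$ is signed, the argument below bounds only products of Hankel singular values from above. We use the lower bound of Section 4 to turn this into a bound on individual singular values.

**Lemma 5.2** Let $P$ be any law on $Q$, and put $n_L=LW/\pi^2$. If $\liminf K_{\rm lin}(e^{-L};P)/n_L\ge1$, then $K_{\rm lin}(e^{-L};P)\sim n_L$.

**Proof** Let $H=H_{g_P^\circ}$ and $\ell_j=-\log s_j(H)$. These quantities depend on $L$, and $\ell_j$ is nondecreasing in $j$.

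*Step 1.* We show that, for $0<\ell\le3L$,

$$\ell_{n+1}\ge\ell\quad\Longrightarrow\quad K_{\rm lin}(L^3e^{-\ell};P)\le n+ML.\tag{5.3}$$

By (5.2) with exponent $4L$, there is a stable system of dimension $d=O(L\log L)$ whose impulse response is within $e^{-3L}$ of $g_P^\circ$. Its $(n+1)$st Hankel singular value is at most $2e^{-\ell}$. By (iii), it can be reduced to $n$ states with $L_1$ error at most $16d^2e^{-\ell}$. Adding the system of Lemma 5.1 proves (5.3).

*Step 2.* For fixed $0<\beta<\beta'<3$ and large $L$, we have

$$\ell_{\lceil\beta n_L\rceil}\le\beta'L.\tag{5.4}$$

Otherwise (5.3) would give $K_{\rm lin}(L^3e^{-\beta'L};P)\le\beta n_L+ML$. By hypothesis, the left side is at least $(\beta'-o(1))n_L$.

*Step 3.* Let $\nu$ be the restriction of $|\sigma_P|$ to $[\lambda_-,\lambda_+]$. Let $J:L_2(0,\infty)\to L_2(\nu)$ send $u$ to its Laplace transform $\hat u$. Then $H=J^*SJ$, where $S$ is multiplication by the sign of $\sigma_P$, and $\|J\|^2\le ML^2$.

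The functions $u$ for which $\hat u$ vanishes at the zeros of $\chi_j$ form a subspace of codimension $j$. On this subspace, $\hat u=\chi_j\hat v$ with $\|v\|=\|u\|$. By (i),

$$s_{j+1}(J)^2\le ML^2e^{-\pi^2j/W}.$$

Horn's inequality (iv) now gives

$$\sum_{j=1}^n\ell_j\ge\frac{\pi^2n(n-1)}{2W}-Mn\log L.\tag{5.5}$$

*Step 4.* Fix $1<\beta_2<\beta_1<2$ and put $n=\lceil\beta_1n_L\rceil$. Suppose that $\ell_n\le\beta_2L$ along a sequence $L\to\infty$. Apply (5.4) at the points of a fine partition of $[0,\beta_1]$, and use monotonicity in $j$. Along this sequence we obtain

$$\limsup\frac1{Ln_L}\sum_{j=1}^n\ell_j\le\int_0^{\beta_1}\min(\beta,\beta_2)\,d\beta<\frac{\beta_1^2}2.$$

By (5.5), the lower limit of the same quantity is at least $\beta_1^2/2$. This contradiction shows that $\ell_n>\beta_2L$ for all large $L$. By (5.3),

$$K_{\rm lin}(e^{-L};P)\le\beta_1n_L+ML.$$

Letting $\beta_1\downarrow1$ completes the proof. ∎

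**Completion of the proof of Theorem 3.1** We have $K\le K_{\rm lin}$ and $n_L\sim\kappa\pi^{-2}L\log L$. For the laws in the theorem, Section 4 therefore verifies the hypothesis of Lemma 5.2. That lemma supplies the matching upper bound. ∎

**Proof of Proposition 3.3** If $q_1$ takes finitely many values, then by (2.4) $g_P^\circ$ is a sum of $O(\sqrt{\lambda_+})=O(L)$ exponentials. The first assertion follows from Lemma 5.1. For any law, a lower limit exceeding $\kappa/\pi^2$ would contradict Lemma 5.2. ∎

## 6. Discussion and Concluding Remarks

Theorem 3.1 sets a limit on every refinement of the scheme in [17] that is to be accurate uniformly in the sampling time. For a truncated normal law, neither higher order splines, nor polynomial chaos, nor a nonlinear reduced model can give an error of order $e^{-cK}$. On the other hand, the additional space variables cost remarkably little: $O(L\log L)$ states suffice for every law on $Q$.

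Theorem 3.2 is the one most directly relevant to estimation. With a fixed pair $(A,B)$, each drinking episode is simulated only once. The predicted readings are then linear in $P$, and the pooled least squares functional is quadratic in $P$. Asymptotically, this convenience costs exactly a factor of two in dimension.

Our results have several limitations. They are asymptotic, and we have not optimized the $O(L)$ terms, which will dominate at clinical accuracies. They concern accuracy for all sampling times. For one fixed sampling time and a finite horizon, there are only finitely many readings, and a bounded dimension suffices. We also do not claim that the optimal models arise as Galerkin projections.

Finally, two cases remain open. We have not treated $a=0$ together with $T=\infty$, where the spectrum reaches the origin. We also do not know whether (3.2) holds for every absolutely continuous law. We have proved it under (R), and for almost every mixture with a law satisfying (R).
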